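# Minimax choice of the center for normalized realizations of general discrete–time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks where on the unit circle the realization of a general discrete–time system, possibly improper or polynomial, should be centered. The pole pencil $A-zE$ has order $n$ and is assumed normalized, that is, split into a forward and a backward contraction. Every system without poles on the circle has such a realization. We prove that any maximizer $z_0$ of $|\det(zE-A)|$ on the circle attains the best worst–case bound for $(z_0E-A)^{-1}$, in all unitarily invariant norms at once. The same holds for the Cayley transform underlying the descriptor Riccati equation. In the spectral norm the bound for the inverse is $1/(2\sin\frac{\pi}{4n+2})$, and it is also met at one of any $n+1$ equally spaced points. A sharp Bernstein inequality for the adjugate of $zI-T$, with $T$ a contraction, follows. An aircraft model illustrates the rule.

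## I. INTRODUCTION

Centered realizations come from the factorization theory of rational matrices [1], [2], and they allow an improper system to be handled much like a proper one. Tudor, Oară and Sabău [3] use them to parametrize suboptimal $\mathcal H_\infty$ controllers for general discrete–time systems, through two descriptor Riccati equations of the type studied in [4].

In [3] the center $z_0$ is any point of the unit circle that is not a pole. The choice matters in computation, because $z_0E-A$ is inverted when the realization is formed, and it enters both Riccati equations and the controller. Since the poles may be spread all along the circle, it is not clear that a good center exists, or how to find one. We have not found these questions treated in the literature.

Much is known about the resolvent of an $n\times n$ contraction at a *given* point of the circle. Davies and Simon [5] bound its norm by $\cot\frac{\pi}{4n}$ divided by the distance to the spectrum. Placing the point in the widest gap between eigenvalues then guarantees a bound of order $n^2$. Sharp estimates for a prescribed spectrum are given in [6], [7]. More recently, Fouchet [8] found that the worst case for spectral radius at most $r<1$ is asymptotic to $\frac2\pi\frac{1+r}{1-r}n$, which is unbounded as $r\to1$.

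The *choice* of the point has been studied in potential theory. For $n$ points $\lambda_j$ on the circle, Ambrus, Ball and Erdélyi [9] proved that $\sum|z_0-\lambda_j|^{-2}\le n^2/4$ at a maximizer of $\prod|z-\lambda_j|$; see [10] for other potentials. This is a Frobenius norm bound for the resolvent of a unitary matrix, and we use the same selection rule. For pencils, the smallest singular values of $z_0E-A$ and of certain block Toeplitz matrices appear in [11] as estimates of the distance to singularity.

We solve the worst–case centering problem for normalized pencils, i.e., direct sums of $A_1-zI$ and $I-zA_2$ with contractions $A_1,A_2$. Neither normality nor a stability margin is assumed. Maximizing the determinant is minimax optimal in every unitarily invariant norm, and the pure delay $z^{-n}$ and the pure advance $z^n$ are worst cases. In particular, the spectral norm bound of [8] for $r=0$, about $2n/\pi$, holds for every contraction once the point is well chosen. Linear growth in $n$ follows from a short argument. Most of the work lies in the sharp bounds for all the partial sums of singular values.

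Section II fixes the notation and gives two estimates for arbitrary regular pencils. Section III formulates the problem, and Section IV states its solution. Section V revisits the aircraft example of [3], and Section VI concludes. The proofs are collected in the Appendix.

## II. PRELIMINARIES

The open unit disk is $\mathbb D$ and the unit circle is $\partial\mathbb D$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_u$ for an arbitrary unitarily invariant norm on $\mathbb C^{n\times n}$. The supremum of $\|\cdot\|$ over $\partial\mathbb D$ is $\|\cdot\|_\infty$. Singular values are ordered as $s_1\ge s_2\ge\cdots$, the smallest being $\sigma_{\min}$. The entrywise product is $\circ$. A contraction is a matrix of spectral norm at most one.

Let $A-zE$ be a regular $n\times n$ pencil, $n\ge1$. As in [3], take $\alpha\in\partial\mathbb D$, $\beta=\bar\alpha$ and $z_0=\alpha^2$. A realization of a transfer function matrix (TFM) $\mathbf G$ *centered* at $z_0$ has the form
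$$\mathbf G(z)=D+C(zE-A)^{-1}B(\alpha-\beta z).\tag{1}$$
Put
$$M=M(z_0):=\alpha E-\beta A,\qquad N=N(z_0):=\alpha E+\beta A .$$
These matrices are determined by $z_0$ up to a common sign. The realization is *proper* if $M$ is invertible. We set $\|M^{-1}\|_u=\infty$ otherwise.

The descriptor Riccati equation of [3], [4] is
$$E^*XE-A^*XA+Q-(M^*XB+L)R^{-1}(M^*XB+L)^*=0 .$$
Since $M^*XN+N^*XM=2(E^*XE-A^*XA)$, the substitution $Y=M^*XM$ turns it into a standard continuous–time Riccati equation, with state matrix $\frac12M^{-1}N$ and input matrix $M^{-1}B$. We therefore study $M^{-1}$ and the Cayley transform $M^{-1}N$.

Let $p(z):=\det(zE-A)$ and
$$\rho(z_0):=|p(z_0)|/\|p\|_\infty .$$
We call $z_0\in\partial\mathbb D$ a *peak center* if $\rho(z_0)=1$. Peak centers exist, and they do not change when the pencil is multiplied on either side by a constant invertible matrix.

Let $J$ be the upper triangular nilpotent Jordan block of order $n$. Then $S_n:=(I-J)^{-1}$ has ones on and above the diagonal. By [5, Theorems 4.3 and 5.2],
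$$s_j(S_n)=\frac1{2\sin\frac{(2j-1)\pi}{4n+2}},\qquad s_j(2S_n-I)=\cot\frac{(2j-1)\pi}{4n}.\tag{2}$$
We abbreviate
$$c_n:=\|S_n\|=\frac1{2\sin\frac{\pi}{4n+2}}\sim\frac{2n}{\pi}.$$

For nonincreasing vectors $x,y\in[0,\infty)^k$, the notation $x\prec_w y$ means that $\sum_{j\le l}x_j\le\sum_{j\le l}y_j$ for all $l\le k$. The next two lemmas collect classical facts.

**Lemma 1.** *Let $s(X)$ denote the vector of singular values of $X\in\mathbb C^{n\times n}$.*

*(i) [12] If $x\prec_w y$ and $\psi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, then $(\psi(x_j))_j\prec_w(\psi(y_j))_j$.*

*(ii) [12] If $s(X)\prec_w s(Y)$, then $\|X\|_u\le\|Y\|_u$.*

*(iii) [13] If $\Xi\ge0$ has unit diagonal, then $s(\Xi\circ X)\prec_w s(X)$.*

**Lemma 2.** *(i) (Bernstein, see [14]) A polynomial $q$ of degree $n$ satisfies $\|q'\|_\infty\le n\|q\|_\infty$.*

*(ii) (Duffin and Schaeffer [15], see also [16, Theorem 1.4]) Let $h$ be entire with $h(\theta)=O(e^{\tau|\theta|})$, and suppose that $h(\mathbb R)\subset[-1,1]$. Then $|h(x+iy)|\le\cosh\tau y$ for real $x,y$.*

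For $\ell\ge n$, let $W_\ell$ be the block Toeplitz matrix that maps $x=(x_1,\dots,x_\ell)$, $x_j\in\mathbb C^n$, to $u=(u_0,\dots,u_\ell)$ by
$$u_j=Ex_{j+1}-Ax_j,\qquad x_0=x_{\ell+1}=0.\tag{3}$$
Equivalently, $(zE-A)\sum x_jz^{\ell-j}=\sum u_jz^{\ell-j}$. A regular pencil has no nonzero polynomial null vector, so $\sigma_{\min}(W_\ell)>0$. Our first result needs no normalization.

**Proposition 3.** *Let $A-zE$ be regular and $\ell\ge n$.*

*(i) Among any $\ell+1$ equally spaced points of $\partial\mathbb D$, at most $n$ satisfy $\sigma_{\min}(M)<\sigma_{\min}(W_\ell)$.*

*(ii) At every peak center, $\sigma_{\min}(M)\ge\sqrt{(\ell-n+1)/\ell}\;\sigma_{\min}(W_\ell)$.*

## III. PROBLEM FORMULATION

The size of $M^{-1}$ depends on the state coordinates. For instance, the pencils $tJ-zI$ with $t>0$ are all similar, yet $\|M^{-1}\|\ge t^{n-1}$ at every center. A bound in terms of $n$ thus requires a normalization. We call the pencil *normalized* if it satisfies the following two hypotheses.

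**(H₁)** $A-zE=\operatorname{diag}(A_1-zI,\ I-zA_2)$, where one of the two square blocks may be absent.

**(H₂)** $\|A_1\|\le1$ and $\|A_2\|\le1$.

The *minimax centering problem* is to evaluate
$$\sup_{A-zE}\ \min_{z_0\in\partial\mathbb D}\|M(z_0)^{-1}\|_u\tag{4}$$
over all normalized pencils of order $n$, and to give a rule for $z_0$ that never exceeds this value. We ask the same for $M^{-1}N$, the minimum being taken over centers where $M$ is invertible.

**Remark 4.** Every regular pencil whose eigenvalues on $\partial\mathbb D$ are semisimple is strictly equivalent to a normalized one. Indeed, place the eigenvalues in the closed disk in the first block, place the others (including $\infty$) in the second, and rescale the Jordan chains. Unstable, improper and polynomial systems are therefore covered.

**Remark 5.** Stein equations also supply normalized coordinates. Suppose that $E$ is invertible, $X<0$ and $E^*XE-A^*XA\le0$, as for the inner systems in [3, Lemma 1]. With $Z=(-X)^{1/2}$, the pencil $Z(A-zE)E^{-1}Z^{-1}$ is normalized.

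## IV. MAIN RESULT

The pencils $J-zI$ and $I-zJ$ are normalized pole pencils of $z^{-n}$ and $z^n$. The following theorem shows that no normalized pencil is harder to center than these two.

**Theorem 6.** *Assume (H₁) and (H₂). For every $z_0\in\partial\mathbb D$ with $p(z_0)\ne0$ and every $k\le n$,*
$$\sum_{j=1}^k s_j(M^{-1})\le\frac{c_n}{\rho(z_0)}+\sum_{j=2}^k s_j(S_n).\tag{5}$$
*If $z_0$ is a peak center, then for every unitarily invariant norm*
$$\|M^{-1}\|_u\le\|S_n\|_u,\qquad\|M^{-1}N\|_u\le\|2S_n-I\|_u.\tag{6}$$
*For $J-zI$ and $I-zJ$, both bounds in (6) are equalities at every center. Hence (4) equals $\|S_n\|_u$, and the corresponding value for $M^{-1}N$ is $\|2S_n-I\|_u$.*

At a peak center of a normalized pencil we thus have
$$\|M^{-1}\|\le c_n,\qquad\|M^{-1}\|_F^2\le\frac{n(n+1)}2,\qquad\|M^{-1}N\|\le\cot\frac{\pi}{4n},$$
and the condition number of $M$ is at most $2c_n$. Inequality (5) bounds the loss for $M^{-1}$ when the maximum of $|p|$ is found only approximately. It also gives a statement about the whole circle.

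**Corollary 7 (Bernstein inequality for the adjugate).** *For every $n\times n$ contraction $T$ and every unitarily invariant norm,*
$$\max_{|z|=1}\|\operatorname{adj}(zI-T)\|_u\le\|S_n\|_u\,\max_{|z|=1}|\det(zI-T)|,$$
*with equality for $T=J$.*

The trace of $\operatorname{adj}(zI-T)$ is the derivative of $\det(zI-T)$. Lemma 2(i) is therefore the same inequality with the modulus of the trace in place of the norm, since $\operatorname{tr}S_n=n$.

For the spectral norm of $M^{-1}$, a fixed list of candidates does as well in the worst case as the entire circle.

**Theorem 8.** *Assume (H₁) and (H₂). Among any $n+1$ equally spaced points of $\partial\mathbb D$ there is one with $\|M^{-1}\|\le c_n$. There is one with $\|M^{-1}\|<c_n$, unless the pencil is unitarily similar to $J-zI$ or to $I-zJ$.*

No fixed list of $n$ points gives a finite bound, since all of them can be eigenvalues of a unitary $A_1$.

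We next return from pencils to systems.

**Corollary 9.** *Let $\mathbf G$ be a TFM of McMillan degree $n\ge1$, possibly improper or polynomial, without poles on $\partial\mathbb D$. Then $\mathbf G$ has a proper realization (1) of order $n$, with a normalized pencil and a peak center, which satisfies (6) and*
$$\|A\|,\|E\|\le1,\qquad\|B\|_F\le\sqrt n,\qquad\|C\|,\|D\|\le\|\mathbf G\|_\infty .$$

**Remark 10.** Giving up the normalization gains little. Consider any proper centered realization of $z^n$, of any order, with $\|E\|\le1$ and $\|B\|\|C\|\le e^k$ for an integer $1\le k\le n$. Comparing the coefficients of $(z-z_0)^k$ in (1) gives
$$(n/k)^k\le\binom nk\le e^k\|M^{-1}\|^k .$$
Hence $\|M^{-1}\|\ge n/(ek)$. This is of order at least $n/\log n$ when $\|B\|\|C\|$ is polynomially bounded in $n$.

**Remark 11.** Suppose that (H₂) is replaced by $\|A_1^j\|,\|A_2^j\|\le\kappa$ for $0\le j<n$. The first assertion of Theorem 8 then holds with $\kappa c_n$ in place of $c_n$, as its proof shows. This covers Jordan blocks on the circle, such as multiple integrators.

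**Remark 12.** The optimality in Theorem 6 is in the worst case. We do not claim that a peak center is best for each individual pencil. For real data a peak center may be nonreal, and complex centers cannot always be avoided, as $A_1=\operatorname{diag}(1,-1)$ shows. The results do not address the conditioning of the weight $R$ or of the Riccati solution.

## V. A NUMERICAL EXAMPLE

The improper F–16 model in [3] has $n=4$ and pole pencil $\operatorname{diag}(A_1-zI_3,\,1)$, where
$$A_1=\begin{bmatrix}0.906488&0.0816012&-0.0005\\0.0741349&0.90121&-0.000708383\\0&0&0.132655\end{bmatrix}.$$
All absolute row and column sums of $A_1$ are below $0.99$, so the pencil is normalized, with $A_2=0$. The finite poles are approximately $0.98167$, $0.82603$ and $0.13266$. As they are positive, the only peak center is $z_0=-1$.

The center used in [3] is $z_0=1$, where the pole closest to $1$ gives the lower bounds in the table. At $z_0=-1$ we use $A_1+A_1^*>0$, which holds by diagonal dominance. It implies that $(I+A_1)^{-1}$ and $(I+A_1)^{-1}(I-A_1)$ are contractions, while the scalar block has modulus one.

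| | $\lvert p(z_0)\rvert$ | $\lVert M^{-1}\rVert$ | $\lVert M^{-1}N\rVert$ |
|---|---|---|---|
| $z_0=1$ | $0.00277$ | $>54$ | $>108$ |
| $z_0=-1$ | $4.099$ | $1$ | $1$ |
| bound (6) | | $2.879$ | $5.027$ |

The peak center thus reduces both norms by a factor above fifty, and the TFM is still evaluated at a real point. Moving the center changes the matrix $D$, so the reduction to zero diagonal blocks of $D$ described in [3] has to be carried out at the new center.

By contrast, for the polynomial system $z^4$ with pencil $I-zJ$, the singular values of $M^{-1}$ are $2.879$, $1$, $0.653$ and $0.532$ at every center.

## VI. CONCLUSIONS

For normalized pencils, a general discrete–time system can be centered with a condition number at most linear in its order. Maximizing the determinant of the pole pencil is a coordinate–free rule that attains the exact minimax bounds for $M^{-1}$ and $M^{-1}N$ in all unitarily invariant norms. For the spectral norm of $M^{-1}$, testing $n+1$ equally spaced points is enough. We leave open whether these $n+1$ points suffice for every unitarily invariant norm.

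## APPENDIX

We first reduce the two blocks in (H₁) to a single matrix.

**Lemma 13.** *Assume (H₁), and put $T=\operatorname{diag}(A_1,A_2^*)$ and $q(z)=\det(zI-T)$. Then $|p|=|q|$ on $\partial\mathbb D$, and $M$ has the singular values of $I-\bar z_0T$. If $M$ is invertible, $M^{-1}N$ has the singular values of $(I-\bar z_0T)^{-1}(I+\bar z_0T)$.*

**Proof.** We have
$$M=\operatorname{diag}\big(\alpha(I-\bar z_0A_1),\,-\beta(I-z_0A_2)\big),\qquad N=\operatorname{diag}\big(\alpha(I+\bar z_0A_1),\,\beta(I+z_0A_2)\big).$$
Dropping unimodular factors and taking the adjoint of the second block preserves singular values. Their product for $M$ is $|p(z_0)|=|q(z_0)|$. ∎

**Proof. (Proposition 3)** (i) The $\ell+1$ points are the roots of $z^{\ell+1}=\xi$ for some $\xi\in\partial\mathbb D$. Take any $n+1$ of them, $\zeta_0,\dots,\zeta_n$. Put $\sigma_k=\sigma_{\min}(M(\zeta_k))$, and choose unit vectors $y_k\in\mathbb C^n$ with $\|(\zeta_kE-A)y_k\|=\sigma_k$. There is a nontrivial relation $\sum_k d_ky_k=0$. Define
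$$x_j=\sum_kd_k\zeta_k^jy_k,\qquad 0\le j\le\ell+1.$$
Then $x_0=0$ and $x_{\ell+1}=\xi x_0=0$, and (3) gives $u_j=\sum_kd_k\zeta_k^j(\zeta_kE-A)y_k$.

The sequences $(\zeta_k^j)_{j=0}^\ell$ are orthogonal, each of squared length $\ell+1$. Hence
$$\|x\|^2=(\ell+1)\sum_k|d_k|^2>0,\qquad\|u\|^2=(\ell+1)\sum_k|d_k|^2\sigma_k^2 ,$$
and so
$$\|W_\ell x\|\le\big(\max_k\sigma_k\big)\|x\|.\tag{7}$$
Thus the $n+1$ numbers $\sigma_k$ cannot all be smaller than $\sigma_{\min}(W_\ell)$.

(ii) Choose a unit vector $y$ with $\|(z_0E-A)^{-1}y\|=1/\sigma_{\min}(M)$. Put $m=\ell-n+1$ and $\phi(z)=\sum_{j=0}^{m-1}(z/z_0)^j$. The polynomial
$$x(z)=\phi(z)\operatorname{adj}(zE-A)\,y$$
has degree at most $\ell-1$; write it as $\sum_{j=1}^\ell x_jz^{\ell-j}$. Since $(zE-A)x(z)=\phi(z)p(z)y$, Parseval's identity gives $\|W_\ell x\|\le\sqrt m\,\|p\|_\infty$. By the Cauchy–Schwarz inequality,
$$\sqrt\ell\,\|x\|\ge\|x(z_0)\|=m\|p\|_\infty/\sigma_{\min}(M).$$
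Dividing the two estimates proves (ii). ∎

**Proof. (Theorem 8)** By Lemma 13 we may work with the pencil $T-zI$. Take $\ell=n$, and suppose that $\|T^j\|\le\kappa$ for $0\le j<n$. Under (H₂) we take $\kappa=1$.

If $u=W_nx$, then $x_j=\sum_{l=0}^{j-1}T^{j-1-l}u_l$. With $\eta=(\|u_0\|,\dots,\|u_{n-1}\|)^{\mathsf T}$ we obtain $\|x_j\|\le\kappa(S_n^{\mathsf T}\eta)_j$. Therefore
$$\|x\|\le\kappa\|S_n^{\mathsf T}\eta\|\le\kappa c_n\|\eta\|\le\kappa c_n\|u\|.\tag{8}$$
Thus $\sigma_{\min}(W_n)\ge1/(\kappa c_n)$. Proposition 3(i) gives the first assertion, and also Remark 11.

Now assume (H₂), and suppose that $\sigma_{\min}(M)\le1/c_n$ at all $n+1$ points. By (7), some $x\neq0$ gives equality throughout (8). Then $u_n=0$, that is, $Tx_n=0$. Moreover, $\eta$ is a nonzero, nonnegative eigenvector of $S_nS_n^{\mathsf T}$. This matrix has positive entries, so $\eta$ has positive entries too. Finally, $\|x_{j+1}\|=\|x_j\|+\|u_j\|$ for $0\le j<n$.

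Since $x_{j+1}=Tx_j+u_j$ and $T$ is a contraction, it follows for $1\le j<n$ that $\|Tx_j\|=\|x_j\|>0$ and that $Tx_j$ is a positive multiple of $x_{j+1}$. The unit vectors $e_j=x_j/\|x_j\|$ therefore satisfy
$$Te_j=e_{j+1},\quad T^*Te_j=e_j\quad(j<n),\qquad Te_n=0.$$
For $j<k$ we get $e_j^*e_k=(Te_j)^*(Te_k)$. Repeating this until the second vector vanishes shows that $e_j^*e_k=0$. Hence $T$ is unitarily similar to $J$.

A nilpotent matrix with one–dimensional kernel is not a direct sum of two nonempty blocks. So one block in (H₁) is absent. Since $J^*$ is unitarily similar to $J$, the pencil is unitarily similar to $J-zI$ or to $I-zJ$. ∎

The proof of Theorem 6 proceeds by successive reductions. We pass to a triangular matrix whose Hermitian part has rank at most one, identify its singular values with zeros of a bounded trigonometric polynomial, and compare these zeros with those of a cosine.

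The first reduction combines an observation of Davies and Simon [5, Proposition 2.1] with Lemma 1(iii); for the spectral norm, compare [6]. Let $T$ be an upper triangular contraction with eigenvalues $\lambda_j\neq1$, and let $q(z)=\prod_j(z-\lambda_j)$. The matrix $\Gamma=(I-T)^{-1}(I+T)$ is upper triangular, with diagonal entries $\gamma_j=(1+\lambda_j)/(1-\lambda_j)$, and
$$H:=\Gamma+\Gamma^*=2(I-T^*)^{-1}(I-T^*T)(I-T)^{-1}\ge0 .$$
Put $v_j=H_{jj}^{1/2}$. Let $\hat\Gamma$ be upper triangular, with diagonal entries $\gamma_j$ and with entries $v_jv_k$ for $j<k$. Then $\hat\Gamma+\hat\Gamma^*=vv^*$.

Define $\Xi_{jk}=H_{jk}/(v_jv_k)$ if $v_jv_k\ne0$, and $\Xi_{jk}=\delta_{jk}$ otherwise. Then $\Xi\ge0$ has unit diagonal. Since $\Gamma_{jk}=H_{jk}$ for $j<k$, and $H_{jk}=0$ when $v_jv_k=0$, we have $\Gamma+\mu I=\Xi\circ(\hat\Gamma+\mu I)$. Consequently
$$s(\Gamma+\mu I)\prec_w s(\hat\Gamma+\mu I),\qquad\mu\in\{0,1\}.\tag{9}$$

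Fix $\mu\in\{0,1\}$. Write the eigenvalues of $\hat\Gamma^*\hat\Gamma+\mu vv^*\ge0$ as $\cot^2(\theta_j/2)$, with $0<\theta_1\le\dots\le\theta_n\le\pi$. This matrix equals $(\hat\Gamma+\mu I)^*(\hat\Gamma+\mu I)-\mu^2I$, so
$$s_j(\hat\Gamma+\mu I)=\begin{cases}\cot(\theta_j/2),&\mu=0,\\ 1/\sin(\theta_j/2),&\mu=1.\end{cases}\tag{10}$$

The use of a rank–one defect to obtain a scalar equation for singular values is familiar from weighted sensitivity minimization [17]. We need it in the following exact form.

**Lemma 14.** *With this notation, for all real $\theta$,*
$$\operatorname{Re}\Big[e^{i(\mu/2-n)\theta}\,q(e^{i\theta})\,\overline{q(e^{-i\theta})}\Big]=|q(1)|^2\cos^\mu\frac\theta2\ \prod_{j=1}^n\Big(1-\frac{\sin^2(\theta/2)}{\sin^2(\theta_j/2)}\Big).\tag{11}$$

**Proof.** Both sides are real analytic, so we may assume $0<\theta<\pi$. Put $\zeta=e^{i\theta}$, $\omega=\cot(\theta/2)$, and
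$$\Delta(t)=\det(\hat\Gamma^*\hat\Gamma+t\,vv^*-\omega^2I).$$
The function $\Delta$ is affine in $t$ and real for real $t$. Hence
$$\Delta(\mu)=\operatorname{Re}\Big[\Big(1+\frac{i\mu}\omega\Big)\Delta(-i\omega)\Big],\qquad1+\frac{i\mu}{\omega}=\frac{e^{i\mu\theta/2}}{\cos^\mu(\theta/2)}.\tag{12}$$

At $t=-i\omega$ the matrix factors as $(\hat\Gamma^*-i\omega I)(\hat\Gamma-i\omega I)$. Since $-i\omega=(\zeta+1)/(\zeta-1)$,
$$\gamma_j-i\omega=\frac{2(\zeta-\lambda_j)}{(1-\lambda_j)(\zeta-1)},\qquad\bar\gamma_j-i\omega=\frac{2(\zeta-\bar\lambda_j)}{(1-\bar\lambda_j)(\zeta-1)} .$$
Using $(\zeta-1)^2=-4\zeta\sin^2(\theta/2)$, we find
$$\Delta(-i\omega)=\frac{(-1)^n}{\sin^{2n}(\theta/2)}\cdot\frac{\zeta^{-n}q(\zeta)\overline{q(\bar\zeta)}}{|q(1)|^2}.$$
On the other hand,
$$\Delta(\mu)=\prod_j\Big(\cot^2\frac{\theta_j}2-\cot^2\frac\theta2\Big)=\frac{(-1)^n}{\sin^{2n}(\theta/2)}\prod_j\Big(1-\frac{\sin^2(\theta/2)}{\sin^2(\theta_j/2)}\Big).$$
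Substitution in (12) gives (11). ∎

By a lemma of M. Riesz (see [14], [16]), the zero of a real trigonometric polynomial nearest to a point of maximum modulus is no nearer than for the cosine of the same degree. The later zeros can be nearer. The next lemma controls them collectively.

**Lemma 15.** *Let $h$ be even and satisfy the hypotheses of Lemma 2(ii), with $\tau\ge n$ and $h(0)=e^{-2a}$, $a\ge0$. Let $0<\theta_1\le\dots\le\theta_n\le\pi$ be zeros of $h$, each listed no more often than its multiplicity. Put $t_j=(2j-1)\pi/(2\tau)$ and $g(\theta)=\log\cot(\theta/4)$. Then*
$$\big(g(\theta_1),\dots,g(\theta_n)\big)\prec_w\big(g(t_1)+a,\ g(t_2),\dots,g(t_n)\big).$$

**Proof.** For $L>0$, let $g_L(\theta)=\log\cot\frac{\pi\theta}{4L}$ for $0<\theta\le L$, and $g_L(\theta)=0$ for $\theta>L$. Put $L_k=k\pi/\tau$. We show by induction on $k\le n$ that
$$\sum_{j\le l}g_L(\theta_j)\le a+\sum_{j\le l}g_L(t_j)\qquad\text{for all }l\le k\text{ and }L\ge L_k.\tag{13}$$
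The lemma is the case $k=n$, $L=\pi$. For $k=0$ there is nothing to prove. Assume (13) for $k-1$.

*Step 1: the case $L=L_k$.* For $l<k$, inequality (13) is part of the induction hypothesis. It remains to treat $l=k$.

The odd function $w(\theta)=\tan\frac{\pi\theta}{4L}$ maps the strip $|\operatorname{Re}\theta|<L$ conformally onto $\mathbb D$. It is unimodular on the two edges and tends uniformly to $\pm i$ as $\operatorname{Im}\theta\to\pm\infty$. For $0<t<L$ put
$$b_t(\theta)=\frac{w(\theta)^2-w(t)^2}{1-w(t)^2w(\theta)^2}.$$
This function is holomorphic on the closed strip, where its only zeros are the simple zeros $\pm t$. Its modulus is $1$ on the edges and tends to $1$ at infinity. Also, $|b_t(0)|=e^{-2g_L(t)}$.

The zeros of $\cos\tau\theta$ in the closed strip are $\pm t_1,\dots,\pm t_k$. Therefore
$$F(\theta)=\frac{h(\theta)}{\cos\tau\theta}\ \prod_{j\le k}b_{t_j}(\theta)\prod_{j\le k,\ \theta_j<L}\frac1{b_{\theta_j}(\theta)}$$
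is holomorphic there. On the edges, $|\cos\tau\theta|=\cosh(\tau\operatorname{Im}\theta)$, so $|F|\le1$ by Lemma 2(ii). The same lemma and $|\cos\tau\theta|\ge|\sinh(\tau\operatorname{Im}\theta)|$ give $\limsup|F|\le1$ at infinity. By the maximum principle,
$$1\ge|F(0)|=\exp\Big(-2a-2\sum_{j\le k}g_L(t_j)+2\sum_{j\le k}g_L(\theta_j)\Big).$$
This is (13) for $l=k$. We have thus proved
$$\big(g_{L_k}(\theta_j)\big)_{j\le k}\prec_w\big(g_{L_k}(t_1)+a,\ g_{L_k}(t_2),\dots,g_{L_k}(t_k)\big).\tag{14}$$

*Step 2: the case $L>L_k$.* Define $\psi:[0,\infty)\to[0,\infty)$ by $\psi(g_{L_k}(\theta))=g_L(\theta)$ for $0<\theta\le L_k$. Differentiation gives
$$\psi'(g_{L_k}(\theta))=\frac{L_k\sin\frac{\pi\theta}{2L_k}}{L\sin\frac{\pi\theta}{2L}} .$$
The right side is positive and tends to $1$ as $\theta\to0$. It decreases with $\theta$, as one sees from its logarithmic derivative and the fact that $x\cot x$ decreases on $(0,\pi/2]$. Since $g_{L_k}$ is decreasing, $\psi$ is convex and $0<\psi'\le1$.

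For $\theta>L_k$ we have $g_L(\theta)\le g_L(L_k)=\psi(0)$. So $g_L(\theta)\le\psi(g_{L_k}(\theta))$ for every $\theta>0$. Applying Lemma 1(i) to (14), we obtain for $1\le l\le k$
$$\sum_{j\le l}g_L(\theta_j)\le\psi\big(g_{L_k}(t_1)+a\big)+\sum_{j=2}^l\psi\big(g_{L_k}(t_j)\big)\le a+\sum_{j\le l}g_L(t_j).$$
The last step uses $\psi'\le1$ and $t_j<L_k$. This closes the induction. ∎

**Proof. (Theorem 6)** Apply Lemma 13, replace $T$ by $\bar z_0T$, and pass to a Schur basis. We may then assume that $T$ is an upper triangular contraction, with
$$\rho:=\rho(z_0)=\frac{|q(1)|}{\|q\|_\infty},\qquad s(M^{-1}N)=s(\Gamma),\qquad s(2M^{-1})=s(\Gamma+I).$$

Fix $\mu\in\{0,1\}$, and let $h$ be the right side of (11) divided by $\|q\|_\infty^2$. This is an even entire function, real on $\mathbb R$, with $h(\theta)=O(e^{\tau|\theta|})$ for $\tau=n+\mu/2$. It has the zeros $\theta_1,\dots,\theta_n$, and $h(0)=\rho^2$. The left side of (11) shows that $|h|\le1$ on $\mathbb R$. Hence Lemma 15 applies with $a=\log(1/\rho)$. Note also that
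$$\cosh g(\theta)=\frac1{\sin(\theta/2)},\qquad\sinh g(\theta)=\cot\frac\theta2 .$$

Take $\mu=1$. By (2), $\cosh g(t_j)=2s_j(S_n)$. We combine (9), (10), Lemma 15 and Lemma 1(i) with $\psi=\cosh$:
$$2\sum_{j\le k}s_j(M^{-1})\le\sum_{j\le k}\cosh g(\theta_j)\le\cosh\big(g(t_1)+a\big)+2\sum_{j=2}^ks_j(S_n).$$
Since $\cosh(g(t_1)+a)\le e^a\cosh g(t_1)=2c_n/\rho$, inequality (5) follows. For $\rho=1$, Lemma 1(ii) gives the first bound in (6).

Take $\mu=0$ and $\rho=1$. Now $\sinh g(t_j)=s_j(2S_n-I)$ by (2). The same argument with $\psi=\sinh$ gives $s(M^{-1}N)\prec_w s(2S_n-I)$, and hence the second bound in (6).

For the pencils $J-zI$ and $I-zJ$, the matrix $\bar z_0T$ is unitarily similar to $J$ for every $z_0\in\partial\mathbb D$. Since $(I-J)^{-1}(I+J)=2S_n-I$, Lemma 13 gives equality in (6) at every center. ∎

**Proof. (Corollary 7)** Consider the pencil $T-zI$ and a point $z_0\in\partial\mathbb D$ with $p(z_0)\neq0$. Since $\rho(z_0)\le1$, inequality (5) implies $s(\rho(z_0)M^{-1})\prec_w s(S_n)$. Hence
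$$\|\operatorname{adj}(z_0I-T)\|_u=\|p\|_\infty\,\rho(z_0)\|M^{-1}\|_u\le\|p\|_\infty\|S_n\|_u .$$
The bound extends to the zeros of $p$ by continuity. For $T=J$ we have $|p|=1$ on $\partial\mathbb D$, and equality holds. ∎

**Proof. (Corollary 9)** Separate the poles in $\mathbb D$ from the others, including $\infty$, and write
$$\mathbf G(z)=G_0+C_1(zI-A_1)^{-1}B_1+C_2(z^{-1}I-A_2)^{-1}B_2 .$$
Here both triples are minimal, both $A_r$ have their spectra in $\mathbb D$, and their orders add up to $n$. Choose coordinates in which both controllability Gramians are identities. Then $A_rA_r^*+B_rB_r^*=I$ for $r=1,2$, so the pencil in (H₁) is normalized and $\|A\|,\|E\|\le1$.

Let $z_0$ be a peak center, so that (6) holds. The resolvent identity gives
$$\mathbf G(z)-\mathbf G(z_0)=(z_0-z)\begin{bmatrix}C_1&-C_2\end{bmatrix}(zE-A)^{-1}(z_0E-A)^{-1}\begin{bmatrix}B_1\\B_2\end{bmatrix}.$$
Since $(z_0-z)(z_0E-A)^{-1}=(\alpha-\beta z)M^{-1}$, this is (1) with
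$$B=M^{-1}\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}C_1&-C_2\end{bmatrix},\qquad D=\mathbf G(z_0).$$
Clearly $\|D\|\le\|\mathbf G\|_\infty$.

The nonconstant Fourier coefficients of $\mathbf G$ are the matrices $C_rA_r^jB_r$, $j\ge0$, and $\sum_jA_r^jB_rB_r^*(A_r^*)^j=I$. Parseval's identity therefore gives
$$CC^*=C_1C_1^*+C_2C_2^*\le\frac1{2\pi}\int_0^{2\pi}\mathbf G(e^{i\theta})\mathbf G(e^{i\theta})^*d\theta\le\|\mathbf G\|_\infty^2I .$$

Finally, take traces in the identity
$$(I-X)^{-1}(I-XX^*)(I-X^*)^{-1}=(I-X)^{-1}+(I-X^*)^{-1}-I$$
for $X=\bar z_0A_1$ and $X=z_0A_2$, and add the results. With $T$ and $q$ as in Lemma 13, we obtain
$$\|B\|_F^2=2\operatorname{Re}\operatorname{tr}(I-\bar z_0T)^{-1}-n=2\operatorname{Re}\frac{z_0q'(z_0)}{q(z_0)}-n\le n ,$$
by Lemma 2(i) and $|q(z_0)|=\|q\|_\infty$. ∎
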